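# A Short Proof of Linear Convergence for the Block-wise Circumcentered–Reflection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behling, Bello-Cruz and Santos proved that the block-wise circumcentered–reflection method converges linearly to the projection of its starting point onto an intersection of affine subspaces. We give a short, self-contained proof of their theorem. Each subspace of a block contains the midpoint of a chord of the circumsphere, so its distance to the circumcenter is at most the length of the step. Together with Pythagoras and the equivalence of norms, this yields the theorem for any number of blocks at once, with an explicit rate. The same reasoning shows that a finite composition of best approximation mappings is again such a mapping.

## 1 Introduction

Let $U_1,\ldots,U_m$ be affine subspaces of $\mathbb R^n$ whose intersection $S$ is nonempty. Given $z\in\mathbb R^n$, the *best approximation problem* is

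$$\min_{s\in S}\|z-s\|, \tag{1}$$

where $\|\cdot\|$ is the norm of the Euclidean inner product $\langle\cdot,\cdot\rangle$. Its only solution is the projection $P_S(z)$. For an affine subspace $V$, we write $R_V:=2P_V-\operatorname{Id}$ for the reflection through $V$.

The circumcentered–reflection method (CRM) of Behling, Bello-Cruz and Santos [7, 8] solves (1) by reflecting the current point successively through the $U_i$ and moving to the circumcenter of the points obtained. Its block-wise version (Bw-CRM) [9] splits the subspaces into $p$ blocks and takes one such step per block. It includes CRM ($p=1$) and the method of alternating projections (MAP, $p=m$). The main result of [9], Theorem 3 there, is that Bw-CRM converges to $P_S(z)$ with a global Q-linear rate.

The proof in [9] has two stages. The first, taken from [8], treats a single block by comparing the circumcenter with an auxiliary averaged linear operator. The second shows that *best approximation mappings* are closed under composition, using an angle inequality, a case analysis on the Friedrichs angle, and induction. Bauschke, Ouyang and Wang [6, Section 4] reworked the second stage and extended it to Hilbert spaces, again through a Friedrichs-angle estimate for two mappings. One can also approach that stage through the general theory of products of linearly regular operators [4, 11]. The regularity of each block operator must then be established first, for instance from the single-block theorem and [6, Proposition 3.15].

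The proof given here needs neither stage. It rests on one observation, Lemma 2(ii): *after a circumcenter step of length $\rho$, the new point is within $\rho$ of every subspace of the block*. We have not found this inequality used for this purpose before. It lets us treat Bw-CRM exactly as one treats cyclic projections, with no angles, auxiliary operator, case distinction or reduction to two sets.

The other ingredients are known, and we prove them for completeness. The description of the circumcenter as a projection is [8, Lemma 3.1], and the resulting Pythagorean identity is recorded in [5, Lemma 3.5]. The chord midpoints appear in [8, Lemma 2.1], where they serve to place the auxiliary operator in the right affine hull. Summing squared steps and applying an error bound is the classical technique for projection methods [2, 3, 4, 11]. Error bounds have also been applied to CRM for convex sets [1].

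Section 2 collects the preliminaries, and Section 3 proves the main theorem. Section 4, which the main theorem does not use, recovers the composition theorem of [9]. Section 5 contains final comments.

## 2 Preliminary and auxiliary results

For an affine subspace $V$, a point $x\in\mathbb R^n$ and any $v\in V$, Pythagoras gives

$$\|x-v\|^2=\|x-P_V(x)\|^2+\|P_V(x)-v\|^2. \tag{2}$$

The points $x$ and $R_V(x)$ have the same projection onto $V$ and the same distance to $V$. Hence $\|R_V(x)-v\|=\|x-v\|$.

**Definition 1 (best approximation mapping [9]).** Let $V$ be an affine subspace. A mapping $G:\mathbb R^n\to\mathbb R^n$ is a *$V$-BAM with constant $r\in[0,1)$* if, for every $z\in\mathbb R^n$,

$$P_V(G(z))=P_V(z)\qquad\text{and}\qquad\|G(z)-P_V(z)\|\le r\|z-P_V(z)\|.$$

The next lemma is the standard linear regularity of affine subspaces [3].

**Lemma 1 (error bound).** *There is $\kappa>0$ such that*

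$$\operatorname{dist}(x,S)\le\kappa\max_{1\le i\le m}\operatorname{dist}(x,U_i)\qquad\text{for all }x\in\mathbb R^n. \tag{3}$$

*Proof.* Translate so that $0\in S$. Then $N(x):=\max_i\|x-P_{U_i}(x)\|$ is a seminorm vanishing exactly on $S$, so it is a norm on $S^\perp$. By equivalence of norms, $\|\cdot\|\le\kappa N$ on $S^\perp$ for some $\kappa>0$. Apply this to $x-P_S(x)$ and note that $N(x-P_S(x))=N(x)$. ∎

## 3 The block-wise circumcentered–reflection method

**Definition 2 (circumcenter of a block).** A *block* is a list $\mathcal B=(V_1,\ldots,V_q)$ of affine subspaces with nonempty intersection $S_{\mathcal B}$. For $z\in\mathbb R^n$, put

$$y_0:=z,\qquad y_i:=R_{V_i}(y_{i-1})\quad(i=1,\ldots,q),\qquad W_z:=\operatorname{aff}\{y_0,\ldots,y_q\}.$$

The *circumcenter* $C_{\mathcal B}(z)$ is the point of $W_z$ equidistant from $y_0,\ldots,y_q$.

**Lemma 2 (one circumcenter step).** *The point $c:=C_{\mathcal B}(z)$ exists and is unique. Moreover,*

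(i) $\|z-s\|^2=\|c-s\|^2+\|z-c\|^2$ *for all* $s\in S_{\mathcal B}$;

(ii) $\operatorname{dist}(c,V_i)\le\|z-c\|$ *for* $i=1,\ldots,q$.

*Proof.* Take any $s\in S_{\mathcal B}$. Each reflection preserves the distance to $s$, so $\|y_i-s\|=\|y_0-s\|$ for all $i$. Expanding the squares about $s$, we get

$$\|y_i-x\|^2-\|y_0-x\|^2=2\langle y_i-y_0,\,s-x\rangle\qquad\text{for all }x\in\mathbb R^n.$$

Thus $x\in W_z$ is equidistant from the $y_i$ exactly when $s-x$ is orthogonal to every $y_i-y_0$, that is, when $x=P_{W_z}(s)$. This proves existence and uniqueness. Since $z\in W_z$, item (i) follows from (2).

For (ii), the ball with center $c$ and radius $\|z-c\|$ contains $y_{i-1}$ and $y_i$. It therefore contains their midpoint, which is $P_{V_i}(y_{i-1})\in V_i$. ∎

**Definition 3 (block-wise operator).** Split the list $(U_1,\ldots,U_m)$ into consecutive nonempty blocks $\mathbf B=(\mathcal B_1,\ldots,\mathcal B_p)$. The *Bw-CRM operator* is

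$$C_{\mathbf B}:=C_{\mathcal B_p}\circ\cdots\circ C_{\mathcal B_1}.$$

### 3.1 Linear convergence of the method

The following is [9, Theorem 3], with an explicit constant.

**Theorem 1 (the block-wise operator is a BAM).** *With $\kappa$ as in Lemma 1, set*

$$r_{\mathbf B}:=\sqrt{\frac{p\kappa^2}{1+p\kappa^2}}<1.$$

*Then, for every $z\in\mathbb R^n$,*

$$P_S(C_{\mathbf B}(z))=P_S(z)\qquad\text{and}\qquad\|C_{\mathbf B}(z)-P_S(z)\|\le r_{\mathbf B}\|z-P_S(z)\|. \tag{4}$$

*Consequently, $C_{\mathbf B}^k(z)$ converges Q-linearly to $P_S(z)$, and*

$$\|C_{\mathbf B}^k(z)-P_S(z)\|\le r_{\mathbf B}^k\|z-P_S(z)\|\qquad\text{for all }k\in\mathbb N.$$

*Proof.* Let $z_0:=z$ and $z_j:=C_{\mathcal B_j}(z_{j-1})$, so that $z_p=C_{\mathbf B}(z)$. Put $\rho_j:=\|z_j-z_{j-1}\|$ and $\Delta:=\rho_1^2+\cdots+\rho_p^2$. Summing Lemma 2(i) over the blocks gives

$$\|z-s\|^2=\|z_p-s\|^2+\Delta\qquad\text{for all }s\in S. \tag{5}$$

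Since $\Delta$ does not depend on $s$, the points $z$ and $z_p$ have the same nearest point $\hat z$ in $S$. This is the first half of (4).

Each $U_i$ belongs to some block $\mathcal B_j$. By Lemma 2(ii) and the triangle and Cauchy–Schwarz inequalities,

$$\operatorname{dist}(z_p,U_i)\le\operatorname{dist}(z_j,U_i)+\|z_p-z_j\|\le\rho_j+\rho_{j+1}+\cdots+\rho_p\le\sqrt{p\Delta}. \tag{6}$$

Now (3), (6) and (5) yield

$$\|z_p-\hat z\|^2\le p\kappa^2\Delta=p\kappa^2\left(\|z-\hat z\|^2-\|z_p-\hat z\|^2\right), \tag{7}$$

which rearranges to the second half of (4). Finally, (4) shows that all the iterates $C_{\mathbf B}^k(z)$ project onto $\hat z$, and that each iteration multiplies the distance to $\hat z$ by at most $r_{\mathbf B}$. ∎

### 3.2 Connections with CRM and MAP

For $p=1$, Theorem 1 is the linear convergence of CRM [8, Theorem 3.3], which is thus a special case and no longer a prerequisite.

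For $p=m$, each $C_{\mathcal B_j}$ is a projection and the left-hand side of Lemma 2(ii) is zero. The proof then reduces to the familiar error-bound argument for MAP. Allowing larger blocks adds only the term $\rho_j$ in (6).

## 4 Composition of best approximation mappings

The composition theorem [9, Theorem 1] is of independent interest, and the argument above proves it as well. The single-step identity below appears in the proof of [6, Proposition 3.13].

**Theorem 2 (finite composition of BAMs).** *For $j=1,\ldots,m$, let $G_j$ be a $U_j$-BAM with constant $r_j$. Put $\lambda_j:=(1+r_j)/(1-r_j)$ and $\Lambda:=\lambda_1+\cdots+\lambda_m$. Then $G_m\circ\cdots\circ G_1$ is an $S$-BAM with constant $\sqrt{\Lambda\kappa^2/(1+\Lambda\kappa^2)}$.*

*Proof.* Let $z_0:=z$ and $z_j:=G_j(z_{j-1})$. The points $z_{j-1}$ and $z_j$ have the same projection $w_j$ onto $U_j$. The numbers $a_j:=\|z_{j-1}-w_j\|$ and $b_j:=\|z_j-w_j\|$ satisfy $b_j\le r_ja_j$. By (2),

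$$\|z_{j-1}-s\|^2-\|z_j-s\|^2=a_j^2-b_j^2\qquad\text{for all }s\in S.$$

Summing gives (5) with $p=m$ and $\Delta:=\sum_j(a_j^2-b_j^2)$. In particular, $P_S(z_m)=P_S(z)=:\hat z$.

The number $\rho_j:=a_j+b_j$ bounds both $\|z_j-z_{j-1}\|$ and $\operatorname{dist}(z_j,U_j)$. The inequality $b_j\le r_ja_j$ is equivalent to $\rho_j\le\lambda_j(a_j-b_j)$, whence $\rho_j^2/\lambda_j\le a_j^2-b_j^2$. As in (6), for every $i$,

$$\operatorname{dist}(z_m,U_i)\le\sum_{j=1}^m\rho_j\le\Big(\Lambda\sum_{j=1}^m\rho_j^2/\lambda_j\Big)^{1/2}\le\sqrt{\Lambda\Delta}.$$

By (3), $\|z_m-\hat z\|^2\le\Lambda\kappa^2\left(\|z-\hat z\|^2-\|z_m-\hat z\|^2\right)$, and the claim follows. ∎

## 5 Concluding remarks

The proof of Theorem 1 uses only that there are at most $p$ blocks and that every $U_i$ occurs in one of them. The same rate therefore holds if the blocks overlap, are reordered, or change from one iteration to the next. Finite dimension enters only through Lemma 1, so both theorems hold for closed affine subspaces of a real Hilbert space whenever (3) does. See [6] for earlier results in that setting.

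We make no claim of sharpness, and our constant neither dominates nor is dominated by the one implicit in [9]. For MAP on two lines in the plane meeting at an angle $\theta\le\pi/2$, the constant $\cos(\theta/2)$ of [9] is the smaller one. On the other hand, the induction in [9] at least halves $1-r^2$ with each additional block, so it always ends with $1-r^2\le2^{1-p}$. Theorem 1 gives $1-r_{\mathbf B}^2=1/(1+p\kappa^2)$, where $\kappa$ does not depend on the choice of blocks. For a sharp rate of CRM on two subspaces, started in one of them, see [10].
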